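# SpecTr with second looks: Multi-pass transport plans for speculative decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential draft selection schemes such as SpecTr [Sun et al., 2023] and SpecTr++ [Ahn et al., 2023] test each of $k$ drafts once. We ask what is gained by testing rejected drafts again. We construct the optimal $m$-pass extension of SpecTr and determine its worst-case approximation ratio to the optimal transport plan for all $k$ and $m$. One pass guarantees $0.826$, where $1-1/e$ was known, and SpecTr++ has exactly the same worst case. Two passes guarantee $0.931$, which no sequential verifier can. We also find the sharp asymptotic ratio when the tests may be chosen and scheduled freely.

## 1 Introduction

Speculative decoding [Leviathan et al., 2023, Chen et al., 2023] speeds up a large language model by letting a cheaper model propose tokens. A validation step keeps as many proposals as it can while preserving the large model's distribution. With $k$ independent proposals for one position, the best validation step solves an optimal transport problem of exponential size [Sun et al., 2023].

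Practical schemes instead walk through the drafts and toss a coin for each. SpecTr uses the same test at every position. Ahn et al. [2023] let the test depend on the position, and ask whether their schemes have a better worst-case ratio. Chen et al. [2026] find the best scheme that decides on each draft before seeing the next. In all of these, a rejection is final. Yet the rejected drafts are still in memory, and the large model has already processed them. ***What happens if the loop is run again?***

**Computational model.** Both next-token distributions are given as tables, so another look at a draft needs no model call. Arithmetic is exact, and solving a monotone scalar equation counts as one operation. We study a single token position with i.i.d. drafts.

We obtain the following answers.

- The best scheme with $m$ passes and one test per pass can be taken to be a randomized rounding of the likelihood ratio. It is found by a one-dimensional search (Theorem 1).
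- Its worst-case ratio is given by an explicit recursion. The ratio equals $1-1/(2m+1)^2$ for two drafts, and is at least $1-1/(m^2+(m+1)^2)$ for any number of drafts (Theorem 2).
- The question of Ahn et al. [2023] has a negative answer (Theorem 3). By contrast, a second pass beats the worst case of every sequential verifier, for each $k\ge2$ (Proposition 1).
- With $N$ looks, arbitrary tests and an arbitrary schedule, the best worst-case ratio is $1-(1+o(1))\frac{(k-1)(k^2-k+1)}{6kN^2}$ as $N/k\to\infty$ (Theorem 4).

## 2 Preliminaries: optimal and sequential draft selection

### 2.1 The optimal transport cost

Let $\Omega$ be a vocabulary of size $V$, let $p$ be the draft distribution, and let $q$ be the target distribution. We assume that their supports intersect. The drafts $X_1,\dots,X_k$ are i.i.d. from $p$, with $k\ge2$. Write $r(x)=q(x)/p(x)$ when $p(x)>0$, and for $t\in[0,1]$ put

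$$Q(t)=\min\Big\{\sum_x q(x)z(x)\;:\;z\in[0,1]^\Omega,\ \sum_x p(x)z(x)=t\Big\}.$$

The function $Q$ is convex and piecewise linear. Each token contributes a piece of length $p(x)$ and slope $r(x)$, in increasing order of slope.

Let $\theta$ be the optimal membership cost $\mathsf{OTM}_k$, that is, the minimum of $\mathbb P(Y\notin\{X_1,\dots,X_k\})$ over couplings with $Y\sim q$. Hu et al. [2025] prove that $\theta=\max_{H\subseteq\Omega}\,(p(H)^k-q(H))$. Since $t^k-Q(t)$ is convex between the corners of $Q$, this reads

$$\theta=\max_{0\le t\le1}\big(t^k-Q(t)\big)<1. \tag{1}$$

For a scheme $\mathcal A$, let $\mathsf{acc}^{\mathcal A}(p,q)$ be the probability that it accepts a draft. Its *worst-case ratio* is

$$\rho(\mathcal A)=\inf_{\Omega,p,q}\ \frac{\mathsf{acc}^{\mathcal A}(p,q)}{1-\theta}.$$

**Definition 1 (Best-of-$k$ instance).** Let $p$ be uniform on $\{1,\dots,V\}$ and let $q$ be the law of $\max_iX_i$.

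On this instance $\theta=0$, and $Q$ interpolates $t^k$ linearly at the multiples of $1/V$. Hence

$$t^k\le Q(t)\le t^k+\xi_V,\qquad \xi_V=\frac{k(k-1)}{8V^2}. \tag{2}$$

### 2.2 The schemes of Sun et al. [2023] and Ahn et al. [2023]

SpecTr, written $\mathsf{STr}_k$, visits the drafts in order and accepts a draft $x$ with probability $\min\{1,r(x)/w_\star\}$. The scale $w_\star\in[1,k]$ is determined by

$$w_\star=\sum_{i=0}^{k-1}(1-\beta_\star)^i,\qquad \beta_\star=\sum_x\min\{p(x),q(x)/w_\star\}.$$

Its acceptance probability is

$$1-(1-\beta_\star)^k=\sum_x\min\{w_\star p(x),q(x)\}. \tag{3}$$

Sun et al. [2023] show that $\rho(\mathsf{STr}_k)\ge1-1/e$.

Ahn et al. [2023] accept a draft $x$ at position $i$ with probability $\alpha_ir(x)$ if $x\in\Omega_i$, and with probability one otherwise. They start from $\Omega_i=\{x:q(x)\le w_\star p(x)\}$. They then alternate between optimizing the $\alpha_i$ by a linear program and shrinking the $\Omega_i$. One iteration gives $\mathsf{STr}_k^+$, and iterating to the end gives $\mathsf{STr}_k^{++}$. SpecTr is feasible for the first program, and by their Theorem 3 no iteration lowers the acceptance probability.

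More generally, a *sequential verifier* is any scheme with output law $q$ that irrevocably accepts or rejects $X_i$ using only $X_1,\dots,X_i$ and private randomness. QuotaAccept [Chen et al., 2026] maximizes the acceptance probability in this class.

## 3 A family of schemes with repeated looks

We keep the coin tosses of sequential selection, but allow a draft to come up more than once.

> **Algorithm 1** $N$-look selection
>
> **input:** drafts $X_1,\dots,X_k$, a schedule $i_1,\dots,i_N\in\{1,\dots,k\}$, and tests $a_1,\dots,a_N:\Omega\to[0,1]$.
>
> **for** $n=1,\dots,N$: using a fresh coin, accept $X_{i_n}$ and stop with probability $a_n(X_{i_n})$.
>
> **output:** the accepted draft, or an independent residual sample if there is none.

Let $\mu(x)$ be the probability that the token $x$ is accepted. The rule is *valid* if $\mu\le q$, and its *cost* is $\delta=1-\sum_x\mu(x)$. A valid rule with residual distribution $(q-\mu)/\delta$ has output law exactly $q$.

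The residual sample can coincide with a draft, so the membership cost lies between $\delta-k\max_xp(x)$ and $\delta$. In particular $\delta\ge\theta$. The hard instances for Theorems 2–4 have $\max_xp(x)\to0$, so those worst-case ratios are the same under either notion of cost.

**Definition 2 ($m$-pass rule).** An $m$-pass rule runs through $1,\dots,k$ a total of $m$ times and uses a single test within each pass. We write $\mathsf{STr}_k^{[m]}$ for a valid $m$-pass rule of least cost. One exists by compactness.

**Example 1 (Bernoulli drafts).** Take $k=2$, $p=\mathsf{Bern}(1/2)$ and $q=\mathsf{Bern}(3/4)$, as in Ahn et al. [2023]. SpecTr has cost about $0.095$, and $\mathsf{STr}_2^+$ has cost $0$. Two passes also give cost $0$: accept only the token $1$ in the first pass, and anything in the second. Subsection 4.5 shows that only the second remedy survives a small perturbation.

### 3.1 Which rules are valid?

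A rejected draft no longer has law $p$, which complicates the validity constraints. We handle this by working with uniform scores in place of tokens.

A *score rule* consists of a schedule and *cuts* $c_1,\dots,c_N\in[0,1]$ that are nonincreasing along the looks at each draft. It acts on independent uniform scores $T_1,\dots,T_k\in[0,1]$, and look $n$ accepts if $T_{i_n}>c_n$. Let $S$ be the accepted score, with $S=0$ if there is none. The *profile* of the rule is

$$G(t)=\mathbb P(S\le t),\qquad 0\le t\le 1.$$

Its cost is $G(0)$. The profile is continuous and linear between cuts. Since $S\le\max_iT_i$, it satisfies $G(t)\ge t^k$.

**Lemma 1.** *Fix a schedule. A valid rule of cost $\delta$ exists if and only if some score rule of cost $\delta$ satisfies*

$$\boxed{G(t)\le Q(t)+\delta\quad\text{for all }t\in[0,1].} \tag{4}$$

*In both directions, $m$-pass rules correspond to score rules with one cut per pass.*

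*Proof.* This is deferred to Subsection A.1. □

For an $m$-pass rule, list the cuts as $t_0\le\dots\le t_{m-1}$, where the first pass uses the largest, and set $t_m=1$. Then $S\le t_j$ exactly when all scores are at most $t_j$. Thus $G$ equals $\delta=t_0^k$ on $[0,t_0]$, and from there it follows the chords of the curve $t^k$ through $t_0,\dots,t_m$. ***Designing $m$ passes therefore means fitting $m$ consecutive chords of $t^k$ under $Q+\delta$.***

### 3.2 How to choose the passes?

We make each chord as long as possible. The slopes of the chords then serve as thresholds on the likelihood ratio.

> **Algorithm 2** Multi-pass SpecTr at cost $\delta$
>
> **input:** $p$, $q$ and $\delta\in(\theta,1)$. Set $t_0=\delta^{1/k}$ and $w_0=0$.
>
> **for** $j=1,2,\dots$, as long as $t_{j-1}<1$: set
> $$w_j=\min_{t_{j-1}<t\le1}\frac{Q(t)+\delta-t_{j-1}^k}{t-t_{j-1}},$$
> and let $t_j>t_{j-1}$ solve $t_j^k-t_{j-1}^k=w_j(t_j-t_{j-1})$.
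>
> **output:** the first index $M=M(\delta)$ with $t_M\ge1$, and the rule whose passes use the tests $b_M,\dots,b_1$ in this order, where
> $$b_j(x)=\min\Big\{1,\frac{(r(x)-w_{j-1})_+}{w_j-w_{j-1}}\Big\}.$$

Equivalently, each $\min\{r(X_i),w_M\}$ is rounded without bias to the grid $0=w_0<\dots<w_M$. The first draft with the largest rounded value is accepted, unless that value is zero.

**Theorem 1 (Optimal passes).** *For every $\delta\in(\theta,1)$, Algorithm 2 stops with $M(\delta)\le V$ and returns a valid rule of cost $\delta$. Every valid $m$-pass rule of cost at most $\delta$ has $m\ge M(\delta)$. Moreover, SpecTr is an optimal one-pass rule.*

*Proof.* This is deferred to Subsection A.2. □

Letting $\delta\downarrow\theta$ shows that $\mathsf{STr}_k^{[m]}$ has cost exactly $\theta$ once $m\ge V$. So the family runs from SpecTr to the optimal transport plan.

**Running time.** Computing $Q$ and $\theta$ takes $O(V\log V)$ time. Each $w_j$ is the slope of a tangent to a convex polygon, and binary search finds it in $O(\log V)$ time. By Theorem 1, the condition $M(\delta)\le m$ is monotone in $\delta$. Bisection therefore comes within $\varepsilon$ of the best $m$-pass cost in time $O(V\log V+m\log V\log(1/\varepsilon))$. The output law is exactly $q$ for every $\varepsilon$.

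## 4 How much does another look buy?

### 4.1 The exact ratio of $m$ passes

For $0\le y<z$, consider the chord that joins the points of heights $y$ and $z$ on the curve $t^k$. Its largest vertical distance from the curve is

$$g_k(y,z)=\max_{y\le u\le z}\Big\{y+(z-y)\frac{u^{1/k}-y^{1/k}}{z^{1/k}-y^{1/k}}-u\Big\}.$$

We set $g_k(y,y)=0$. Define $1=Z_0<Z_1<\cdots$, depending on $k$, by

$$\boxed{g_k(Z_{j-1},Z_j)=1.} \tag{5}$$

**Theorem 2 (Exact worst case).** *For all $k\ge2$ and $m\ge1$,*

$$\rho\big(\mathsf{STr}_k^{[m]}\big)=1-\frac1{Z_m}.$$

*The numbers $Z_m$ have the following properties.*

1. *$Z_m$ is nonincreasing in $k$, and $Z_m\ge m^2+(m+1)^2$.*
2. *For $k=2$, $Z_m=(2m+1)^2$. For each fixed $k$, $Z_m\sim\frac{2k}{k-1}m^2$ as $m\to\infty$.*
3. *$Z_1=b^k$, where $b>1$ solves $1+b+\dots+b^{k-1}=k\big(\frac k{k-1}\big)^{k-1}$. As $k\to\infty$, $Z_1$ tends to the root $5.759\ldots$ of $z-1=e\ln z$.*

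*Proof.* This is deferred to Subsection A.3. □

In particular, the true worst-case ratio of SpecTr is $8/9$ for two drafts, and it decreases to $0.8263\ldots$ as $k$ grows.

### 4.2 Improving the first pass versus adding a second

**Theorem 3 (SpecTr++ has the worst case of SpecTr).** *Let $B=\{x:p(x)>0,\ r(x)>w_\star\}$. For $\mathcal A\in\{\mathsf{STr}_k^+,\mathsf{STr}_k^{++}\}$,*

$$0\le\mathsf{acc}^{\mathcal A}-\mathsf{acc}^{\mathsf{STr}_k}\le p(B)\Big(\min_{x\in B}r(x)-w_\star\Big), \tag{6}$$

*where the right side is $0$ if $B$ is empty. Consequently,*

$$\rho(\mathsf{STr}_k^{++})=\rho(\mathsf{STr}_k^+)=\rho(\mathsf{STr}_k)=1-1/Z_1.$$

*Proof.* The first inequality was recalled in Subsection 2.2. The sets $\Omega_i$ start disjoint from $B$ and only shrink, so $\mathcal A$ accepts a token of $B$ whenever it examines one. Let $U$ be the expected number of examined drafts. Reaching position $i$ is independent of $X_i$, so $\mu(x)=Up(x)$ on $B$. Validity forces $U\le\min_Br$. Therefore

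$$\mathsf{acc}^{\mathcal A}\le p(B)\min_Br+q(\operatorname{supp}p\setminus B).$$

By (3), SpecTr accepts with probability $p(B)w_\star+q(\operatorname{supp}p\setminus B)$. This gives (6).

On the best-of-$k$ instance, $r(1)\le1\le w_\star$, and consecutive values of $r$ differ by at most $k(k-1)/V$. The right side of (6) thus tends to zero as $V\to\infty$. Subsection A.3 shows that the acceptance probability of SpecTr on these instances tends to $1-1/Z_1$. □

So SpecTr++ gains only when the likelihood ratios leave a gap just above $w_\star$. Other sequential verifiers can do better, but none matches the guarantee of a second pass.

**Proposition 1.** *For every $k\ge2$ and every sequential verifier $\mathcal A$, we have $\rho(\mathcal A)<\rho(\mathsf{STr}_k^{[2]})$.*

*Proof.* This is deferred to Subsection A.4. □

The proposition compares worst cases. It does not say that two passes win on every instance.

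### 4.3 What if the tests also depend on the position?

We now combine repeated looks with the position-dependent tests of Ahn et al. [2023]. Let $\rho_k(N)$ be the worst-case ratio of the best valid $N$-look rule, where the schedule and all $N$ tests may depend on $(p,q)$.

**Theorem 4 (Arbitrary looks).** *As $N/k\to\infty$, uniformly in $k\ge2$,*

$$\rho_k(N)=1-(1+o(1))\frac{C_k}{N^2},\qquad C_k=\frac{(k-1)(k^2-k+1)}{6k}.$$

*The round-robin schedule achieves this asymptotic ratio.*

*Proof.* The two bounds are proved in Subsections A.5 and A.6. □

Take $N=mk$ with $m$ large, and compare with Theorem 2. Position-dependent tests divide the worst-case loss by the factor $3k^2/(k^2-k+1)\in(3,4]$. No choice of tests or schedule in Algorithm 1 improves the order $m^{-2}$.

### 4.4 Comparison with earlier work

**Draft selection.** Khisti et al. [2025] decompose the optimal plan into a selection step and a single-draft correction. Thomas and Pal [2026] approximate it by multidimensional convex minimization, with a tunable error in the output law. The closest algorithm to ours is QuotaAccept [Chen et al., 2026]. It also uses ramp tests of the form $b_j$ and a scalar search over the cost. Its ramps are indexed by positions, and each acts on a fresh draft. Ours are indexed by passes and act on drafts that have already been rejected, which leads to a different recursion.

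**Auctions and stopping rules.** Lemma 1 is a majorization argument in the tradition of Border [1991] and Hart and Reny [2015]. Score rules are essentially the priority auctions of Blumrosen et al. [2007], who found inverse-square welfare losses and an advantage for asymmetric thresholds. See Kos [2012] for many bidders, and Ren et al. [2014] for related quantizers. Repeated passes with a common threshold appear in the batched prophet problem of Alaei et al. [2022]. Hill and Kertz [1982] and Goldenshluger et al. [2024] study the additive loss of stopping rules against the maximum, and Proposition 1 rests on a comparison of that kind. In these selection problems the objective is an expected value, whereas draft selection prescribes the law of the output.

### 4.5 Example 1 under a small perturbation

In Example 1 we have $w_\star=(3+\sqrt5)/4$, $B=\{1\}$ and $r(1)=3/2$. The right side of (6) is $(3-\sqrt5)/8\approx0.095$, which is exactly the gain of $\mathsf{STr}_2^+$.

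Now split the token $1$ in two, keeping its total masses. Give one part draft mass $\varepsilon<1/4$ and likelihood ratio $w_\star+\varepsilon<3/2$. The scale $w_\star$ and the cost of SpecTr do not change. By (6), SpecTr++ now gains at most $\varepsilon/2$, so its cost returns to about $0.095$.

On the other hand, $Q$ decreases by at most $\varepsilon$. The cuts $t_0=\sqrt\varepsilon$ and $t_1=1/2$ therefore satisfy (4), and two passes have cost at most $\varepsilon$.

## 5 Numerical values

The table evaluates the worst-case ratio $1-1/Z_m$, rounded down. Its last row is a guarantee for every $k$.

| Drafts | $m=1$ (SpecTr, and also SpecTr++) | $m=2$ | $m=3$ |
|---|---|---|---|
| $k=2$ | $8/9$ | $24/25$ | $48/49$ |
| $k=3$ | 0.865 | 0.949 | 0.973 |
| $k\to\infty$ | 0.826 | 0.931 | 0.963 |

We have not measured decoding speed. On their language model pairs, Chen et al. [2026] report average gaps between sequential and optimal verification that are well below the worst case, so typical gains may be smaller than the table suggests. The exact trade-off for drafts from different models remains open.

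## References

K. Ahn, A. Beirami, Z. Sun, and A. T. Suresh. SpecTr++: Improved transport plans for speculative decoding of large language models. *NeurIPS Workshop on Optimal Transport and Machine Learning*, 2023.

S. Alaei, A. Makhdoumi, A. Malekian, and R. Niazadeh. Descending price auctions with bounded number of price levels and batched prophet inequality. *ACM Conference on Economics and Computation*, 2022.

L. Blumrosen, N. Nisan, and I. Segal. Auctions with severely bounded communication. *Journal of Artificial Intelligence Research*, 28:233–266, 2007.

K. C. Border. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 59, 1991.

C. Chen, S. Borgeaud, G. Irving, J.-B. Lespiau, L. Sifre, and J. Jumper. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.

Z.-K. Chen, M.-H. Ding, W.-H. Guo, D.-C. Zhan, and H.-J. Ye. QuotaAccept: Exact and optimal sequential verification for multi-candidate speculative decoding. arXiv:2612.31275, 2026.

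A. Goldenshluger, Y. Malinovsky, and A. Zeevi. Optimal single threshold stopping rules and sharp prophet inequalities. arXiv:2404.12949, 2024.

S. Hart and P. J. Reny. Implementation of reduced form mechanisms: A simple approach and a new characterization. *Economic Theory Bulletin*, 3, 2015.

T. P. Hill and R. P. Kertz. Comparisons of stop rule and supremum expectations of i.i.d. random variables. *Annals of Probability*, 10, 1982.

Z. Hu, T. Zheng, V. Viswanathan, Z. Chen, R. Rossi, Y. Wu, D. Manocha, and H. Huang. Towards optimal multi-draft speculative decoding. *ICLR*, 2025.

A. Khisti, M. R. Ebrahimi, H. Dbouk, A. Behboodi, R. Memisevic, and C. Louizos. Multi-draft speculative sampling: Canonical decomposition and theoretical limits. *ICLR*, 2025.

N. Kos. Communication and efficiency in auctions. *Games and Economic Behavior*, 75, 2012.

Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.

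J. Ren, B. D. Boyle, G. Ku, S. Weber, and J. M. Walsh. Overhead performance tradeoffs—a resource allocation perspective. arXiv:1408.3661, 2014.

Z. Sun, A. T. Suresh, J. H. Ro, A. Beirami, H. Jain, and F. Yu. SpecTr: Fast speculative decoding via optimal transport. arXiv:2310.15141, 2023.

R. K. Thomas and A. Pal. Global resolution: Optimal multi-draft speculative sampling via convex minimization. *ICLR*, 2026.

## A Deferred proofs

### A.1 Proof of Lemma 1

For a score rule, let $\omega_i(t)$ be the probability that draft $i$ is accepted given $T_i=t$. This is a nondecreasing step function. With $\omega=\sum_i\omega_i$, we have $G(t)=\delta+\int_0^t\omega$.

**From tests to scores.** Toss all coins in advance. Let $\tau_i$ be the first look at draft $i$ whose coin succeeds, or $\infty$ if there is none. The pairs $(X_i,\tau_i)$ are independent. Put $c_n=\mathbb P(\tau_{i_n}>n)$.

Given $\tau_i=n$, draw $T_i$ uniformly between $c_n$ and the preceding cut of draft $i$. Given $\tau_i=\infty$, draw it uniformly between $0$ and the last cut of draft $i$. In both cases a missing cut is read as $1$. The $T_i$ are then independent and uniform, and the score rule accepts the same draft as the original rule.

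Let $z$ attain the minimum that defines $Q(t)$. Validity gives

$$Q(t)\ge\sum_x\mu(x)z(x)=\sum_i\mathbb E\big[z(X_i)\,\omega_i(T_i)\big]\ge\sum_i\int_0^t\omega_i=G(t)-\delta.$$

The second inequality holds because $\mathbb E[z(X_i)\mid T_i]$ lies in $[0,1]$ and has mean $t$, while $\omega_i$ is nondecreasing.

**From scores to tests.** Put $d=\omega-Q'$. By (4), $\int_0^td_+\le\int_0^td_-$ for all $t$. Match the mass of $d_+$ to that of $d_-$ from left to right. This gives a measure $\pi$ on pairs $s<t$ whose second marginal has density $d_+$ and whose first marginal has a density $f\le d_-$. Since $Q'$ is nondecreasing, $\pi$-almost everywhere

$$\omega(t)-\omega(s)\ge d_+(t)+d_-(s)>0.$$

Hence the two marginals of the measure $\sigma=\pi/(\omega(t)-\omega(s))$ have densities at most one. They live on the disjoint sets $\{d<0\}$ and $\{d>0\}$. Adding to $\sigma$ its transpose and a suitable measure on the diagonal gives the law of a pair $(U,T)$ with uniform marginals. For almost every $u$,

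$$\mathbb E[\omega(T)\mid U=u]=\omega(u)-d_+(u)+f(u)\le Q'(u).$$

Let $X$ be the token whose piece of $Q$ contains $U$. Then $X\sim p$ and $\mathbb E[\omega(T)\mid X=x]\le r(x)$. Give each draft an independent score from the law of $T$ given $X$, and run the score rule. The cost is $\delta$, and

$$\mu(x)=p(x)\,\mathbb E[\omega(T)\mid X=x]\le q(x).$$

This procedure has the same law as Algorithm 1 with $a_n(x)=\mathbb P(T>c_n\mid X=x,\ T\le c')$, where $c'$ is the preceding cut of the same draft. We set $a_n(x)=0$ if the conditioning event is null.

Both constructions treat the drafts symmetrically when each pass has a single test or a single cut. □

### A.2 Proof of Theorem 1

**Termination.** By (1), $Q(t)+\delta>t^k$ on $[0,1]$. The quotient that defines $w_j$ is monotone on each piece of $Q$, and it tends to infinity as $t\downarrow t_{j-1}$. So its minimum is attained at the right endpoint $s_j$ of some piece. Convexity of $t^k$ gives $w_j>kt_{j-1}^{k-1}\ge w_{j-1}$, so $t_j$ is well defined.

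Let $L_j(t)=t_{j-1}^k+w_j(t-t_{j-1})$. Since $L_j(s_j)=Q(s_j)+\delta>s_j^k$, we have $t_{j-1}<s_j<t_j$. The points $s_j$ are therefore distinct, and $M\le V$.

**Cost and validity.** To the right of $t_{j-1}$, the line $L_j$ lies below $Q+\delta$ by definition. To the left it lies below $t^k$. It is thus a supporting line of $Q+\delta$ on $[0,1]$, which means

$$L_j(t)=w_jt-\Phi(w_j)+\delta,\qquad \Phi(w)=\max_t\,(wt-Q(t))=\sum_x(wp(x)-q(x))_+.$$

The formula also holds for $L_0\equiv\delta$. The lines $L_{j-1}$ and $L_j$ meet at $t_{j-1}$, so

$$t_{j-1}=\frac{\Phi(w_j)-\Phi(w_{j-1})}{w_j-w_{j-1}}=\sum_xp(x)\big(1-b_j(x)\big). \tag{7}$$

Define the grade $J$ of a draft $X$ as the largest $j$ for which its test $b_j$ succeeds, with $J=0$ if none does. If $b_j(x)<1$, then $b_l(x)=0$ for all $l>j$. Hence $\mathbb P(J\ge j\mid X=x)=b_j(x)$. By (7) and by summing over $j$,

$$\mathbb P(J<j)=t_{j-1},\qquad \mathbb E[w_J\mid X=x]=\min\{r(x),w_M\}.$$

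The cost is therefore $t_0^k=\delta$. If draft $i$ has grade $j\ge1$, it is accepted with probability $t_{j-1}^{i-1}\min\{t_j,1\}^{k-i}$. The sum of these probabilities over $i$ is at most $(t_j^k-t_{j-1}^k)/(t_j-t_{j-1})=w_j$. Thus $\mu(x)\le p(x)\,\mathbb E[w_J\mid X=x]\le q(x)$.

**Optimality.** Take a valid $m$-pass rule of cost at most $\delta$. By Lemma 1, there are points $t'_0\le\dots\le t'_m=1$ with $t'_0\le t_0$ whose chords lie below $Q+\delta$. Suppose that $M>m$. We show by induction that $t'_j\le t_j$ for $j\le m$.

Assume $t'_{j-1}\le t_{j-1}$. We may also assume $t'_j>t_{j-1}$, since otherwise there is nothing to prove. The chord over $[t_{j-1},t'_j]$ lies below the chord over $[t'_{j-1},t'_j]$, and its extension to the right lies below $t^k$. So this line stays below $Q+\delta$ on $[t_{j-1},1]$. Its slope is then at most $w_j$, which gives $t'_j\le t_j$.

It follows that $t_m\ge1$, contradicting $M>m$.

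**One pass.** A one-pass rule whose test succeeds with probability $\beta$ has acceptance probability $1-(1-\beta)^k$. Suppose that it is valid and $\beta>\beta_\star$. It examines $\sum_{i<k}(1-\beta)^i\le w_\star$ drafts on average, so $\mu\le\min\{w_\star p,q\}$. By (3), $1-(1-\beta)^k\le1-(1-\beta_\star)^k$, a contradiction. □

### A.3 Proof of Theorem 2

**Properties of $g_k$.** The function $g_k$ is continuous and homogeneous of degree one. By strict convexity of $t^k$, it is nonincreasing in $y$, and it increases strictly from $0$ to $\infty$ as $z$ grows from $y$. So (5) determines the $Z_j$. By induction, for any $c>0$ and any nondecreasing nonnegative sequence $(z_j)$,

$$z_0\le c\ \text{ and }\ g_k(z_{j-1},z_j)\le c\ \text{ for } 1\le j\le m\quad\Longrightarrow\quad z_m\le cZ_m. \tag{8}$$

The fraction in the definition of $g_k$ is the distribution function of the density proportional to $u^{1/k-1}$ on $[y,z]$. Reweighting a density by an increasing function lowers its distribution function. Translating the interval by $c\ge0$ amounts to the increasing weight $(u/(u+c))^{1-1/k}$, so

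$$g_k(y+c,z+c)\le g_k(y,z). \tag{9}$$

Increasing $k$ amounts to a decreasing weight, so $g_k$ is nondecreasing in $k$. By (8), $Z_m$ is nonincreasing in $k$.

**The guarantee.** Choose cuts with $t_j^k=\theta+(1-\theta)Z_j/Z_m$. The cost is $\delta=\theta+(1-\theta)/Z_m$. By (9), homogeneity and (5), each chord exceeds $t^k$ by at most $(1-\theta)/Z_m=\delta-\theta$. Using (1), on $[t_0,1]$ we get

$$G(t)\le t^k-\theta+\delta\le Q(t)+\delta.$$

On $[0,t_0]$ we have $G=\delta$. Lemma 1 now gives a valid rule with acceptance probability $(1-\theta)(1-1/Z_m)$.

**Tightness.** Consider a valid $m$-pass rule of cost $\delta$ on the best-of-$k$ instance. By (2) and (4), each of its chords exceeds $t^k$ by at most $\delta+\xi_V$. Applying (8) to $z_j=t_j^k$ gives $1\le(\delta+\xi_V)Z_m$. Hence the best acceptance probability on this instance tends to $1-1/Z_m$ as $V\to\infty$.

**Item 1.** For $0<y<z$, let $h=\ln(z/y)$ and $\psi(s)=(e^{hs}-1)/(e^h-1)$. As $k\to\infty$, $g_k$ increases locally uniformly to

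$$g_\infty(y,z)=(z-y)\max_{0\le s\le1}\big(s-\psi(s)\big)=y\,(1-\lambda+\lambda\ln\lambda),\qquad\lambda=\frac{e^h-1}h. \tag{10}$$

The function $s-\psi(s)$ is concave, and $\psi'(1/2)=(h/2)/\sinh(h/2)\le1$. So the maximum is attained at some $s\in[1/2,1)$. There,

$$\frac{\psi(s)}{1-\psi(s)}=e^{-h/2}\frac{\sinh(hs/2)}{\sinh(h(1-s)/2)}\ge e^{-h/2}\frac s{1-s},$$

because $\sinh(u)/u$ is increasing. The logistic function is increasing and $\frac14$-Lipschitz, so $s-\psi(s)\le h/8$. Thus, for every $k$,

$$g_k(y,z)\le\tfrac18(z-y)\ln(z/y). \tag{11}$$

Take $z_j=2j^2+2j+1$, so that $z_0=1$ and $z_j-z_{j-1}=4j$. With $u=1/j$,

$$\frac{z_j}{z_{j-1}}=\frac{1+u+u^2/2}{1-u+u^2/2}\le e^{2u}.$$

By (11), $g_k(z_{j-1},z_j)\le1$. Then (8) gives $Z_m\ge2m^2+2m+1$.

**Item 2.** We have $g_2(y,z)=(\sqrt z-\sqrt y)^2/4$, which gives the formula for $k=2$. For general $k$, Item 1 shows that $g_k(1,Z_j/Z_{j-1})=1/Z_{j-1}\to0$, so $Z_j/Z_{j-1}\to1$. As $z/y\to1$, Taylor's theorem gives $g_k(y,z)\sim\frac{k-1}{2k}(\sqrt z-\sqrt y)^2$. Hence $\sqrt{Z_j}-\sqrt{Z_{j-1}}\to\sqrt{2k/(k-1)}$, and summing over $j$ proves the claim.

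**Item 3.** The chord over $[1,b]$ is farthest from the curve at the point $\tau$ with $k\tau^{k-1}=1+b+\dots+b^{k-1}$. The distance there is $1+k\tau^{k-1}(\tau-1)-\tau^k$. It equals $1$ exactly when $\tau=k/(k-1)$. In the limit, (10) gives $g_\infty(1,z)=1$ exactly when $\lambda=e$, that is, when $z-1=e\ln z$. □

### A.4 Proof of Proposition 1

Let $a=2^{-1/k}$. On the tokens $0,\frac12,1$, take

$$p=(a^4,\ a-a^4,\ 1-a),\qquad q=\big(\tfrac1{16},\tfrac7{16},\tfrac12\big).$$

Then $q$ is the law of the largest draft, so $\theta=0$.

Regard the accepted token as a reward, with reward zero if no draft is accepted. The mean of $q$ is $23/32$. A verifier with acceptance probability $1-\delta$ has $\mu\le q$, so its expected reward is at least $23/32-\delta$.

By backward induction, a stopping rule with $n$ drafts earns at most $1-R_n$, where

$$R_0=1,\qquad R_{n+1}=a^4R_n+(a-a^4)\min\{\tfrac12,R_n\}.$$

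Thus $\delta\ge R_k-9/32$. The sequence $R_n$ is decreasing. Let $j$ be the number of indices $n<k$ with $R_n>1/2$, and put

$$y=a^j,\qquad\kappa=\frac{a-a^4}{2(1-a^4)}=\frac12\Big(1-\frac1{1+a+a^2+a^3}\Big).$$

Solving the recursion gives $R_j=\kappa+(1-\kappa)y^4$ and $R_k=a^{k-j}R_j$. By the AM–GM inequality,

$$R_k=\frac12\Big((1-\kappa)y^3+\frac\kappa y\Big)\ge2\Big(\frac{(1-\kappa)\kappa^3}{27}\Big)^{1/4}.$$

The number $\kappa<3/8$ increases with $k$, and the last expression increases with $\kappa$ in this range. This gives the two middle columns below.

| | $\kappa$ exceeds | $\delta$ exceeds | $1/Z_2$ is at most |
|---|---|---|---|
| $k=2$ | 0.304 | 0.046 | $1/25$ |
| $k=3$ | 0.328 | 0.063 | $1/16$ |
| $k\ge4$ | 0.340 | 0.070 | $1/14.4$ |

For the last column, Theorem 2 gives $Z_2=25$ when $k=2$. It also gives $Z_1=(\sqrt6-\frac12)^3>7$ when $k=3$, and $Z_1>5.75$ for every $k$. By (11), $g_k(7,16)<1$ and $g_k(5.75,14.4)<1$, which yields the other two entries. In each row $\delta>1/Z_2$. □

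### A.5 Theorem 4: no rule loses less

Take a score rule with $N$ cuts, and write

$$\Delta(t)=G(t)-t^k=\mathbb P\big(S\le t<\max_iT_i\big),\qquad\Delta^*=\max_t\Delta(t).$$

Fix an interval $I=[a,a+\ell]\subseteq(0,1]$ with $n$ cuts in its interior, counted with multiplicity. Put $K=n+k+1$. We claim that

$$\Delta^*\ge\frac{k^2C_k}4\cdot\frac{a^{k-2}\ell^2}{K^2}. \tag{12}$$

We bound $\int_I\Delta$ and $\int_I(\Delta^*-\Delta)$ separately.

**Step 1: the rule misorders nearby scores.** The cuts of draft $i$ divide $I$ into cells. Rescale $I$ to $[0,1]$. Let $U_1,\dots,U_k$ be independent and uniform on $[0,1]$, and let $\bar U_i$ be the midpoint of the cell of draft $i$ that contains $U_i$.

The integral $\int_I\Delta$ is the expected length of $I\cap[S,\max_iT_i)$. For $i<j$, consider the event that $T_i,T_j\in I$ and all other scores are below $a$. These events are disjoint, and each has probability $a^{k-2}\ell^2$.

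On this event, the two cells determine the first look at which each of the two drafts would be accepted. So they identify one of the two that is certainly not accepted. If that draft is $j$, then $S\le T_i$, and the length is at least $(T_j-T_i)_+$. The other case is symmetric. Apply the identity $\min\{\mathbb EW_+,\mathbb EW_-\}=\frac12(\mathbb E|W|-|\mathbb EW|)$ conditionally on the cells. We obtain

$$\int_I\Delta\ge a^{k-2}\ell^3\sum_{i<j}\Lambda_{ij},\qquad\Lambda_{ij}=\tfrac12\big(\mathbb E|U_i-U_j|-\mathbb E|\bar U_i-\bar U_j|\big).$$

Let $D_i(u)=\mathbb P(\bar U_i\le u)-u$. On a cell of length $h$, direct integration gives

$$\int D_i=0,\qquad 2\int uD_i(u)\,du=\int D_i^2=\frac{h^3}{12}.$$

Independent variables with distribution functions $F_1,F_2$ have expected distance $\int(F_1+F_2-2F_1F_2)$. Substituting gives $\Lambda_{ij}=\frac12\|D_i+D_j\|^2$ in $L^2[0,1]$. Hence

$$\sum_{i<j}\Lambda_{ij}=\frac{k-2}2\sum_i\|D_i\|^2+\frac12\Big\|\sum_iD_i\Big\|^2.$$

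There are at most $n+k$ cells in all, of total length $k$. By convexity, $\sum_i\|D_i\|^2\ge k^3/(12K^2)$.

The midpoints divide $[0,1]$ into at most $K$ intervals, and $\sum_iD_i$ has slope $-k$ on each. An interval of length $h$ contributes at least $k^2h^3/12$ to the squared norm. So $\|\sum_iD_i\|^2\ge k^2/(12K^2)$. Together these bounds give

$$\int_I\Delta\ge\frac{k^2(k-1)^2}{24}\cdot\frac{a^{k-2}\ell^3}{K^2}. \tag{13}$$

**Step 2: $\Delta$ cannot be flat.** The profile $G$ is linear on each of at most $K$ pieces of $I$. On each piece, $\Delta^*-\Delta$ is nonnegative and has second derivative at least $c=k(k-1)a^{k-2}$. It is therefore at least $\frac c2(t-t^*)^2$, where $t^*$ is its minimizer on the piece. A piece of length $h$ contributes at least $ch^3/24$ to the integral, so

$$\int_I(\Delta^*-\Delta)\ge\frac{k(k-1)}{24}\cdot\frac{a^{k-2}\ell^3}{K^2}. \tag{14}$$

Since $k^2C_k/4=k(k-1)(k^2-k+1)/24$, adding (13) and (14) proves (12).

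**Step 3: summing over intervals.** Fix an integer $L\ge2$. For $j=2,\dots,L$, apply (12) to the interval with endpoints $a=((j-1)/L)^{2/k}$ and $b=(j/L)^{2/k}$. For this interval,

$$\frac k2\,\ell\,a^{k/2-1}\ge\big(b^{k/2}-a^{k/2}\big)\Big(\frac ab\Big)^{k/2}=\frac1L\Big(1-\frac1j\Big).$$

So its number $n_j$ of interior cuts satisfies $n_j+k+1\ge\frac1L(1-\frac1j)\sqrt{C_k/\Delta^*}$. Summing over $j$ gives

$$N+L(k+1)\ge\Big(1-\frac{1+\ln L}L\Big)\sqrt{C_k/\Delta^*}.$$

With $L=\lceil\sqrt{N/k}\,\rceil$, we get $\Delta^*\ge(1-o(1))C_k/N^2$, uniformly in $k$ and in the rule.

Finally, take a valid rule of cost $\delta$ on the best-of-$k$ instance. By (2) and Lemma 1, it yields a score rule with $\Delta^*\le\delta+\xi_V$. Letting $V\to\infty$ shows that $1-\rho_k(N)\ge(1-o(1))C_k/N^2$. □

### A.6 Theorem 4: round robin attains the bound

**The cuts.** Fix $\gamma\in(0,1)$, and put

$$\nu=2+\gamma,\qquad\phi(v)=v_+^{\nu/k},\qquad A_\gamma=\Big(\frac\nu2\Big)^2\frac{(1+\gamma)^\nu}{(1-\gamma)^2}.$$

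For a given instance, set

$$\eta=\frac{1-\theta^{1/\nu}}{N-k+1},\qquad h=k\eta,\qquad\varepsilon=A_\gamma C_k\eta^2,\qquad\delta=\theta+\varepsilon.$$

Since $(1-\theta^{1/\nu})^2\le1-\theta$,

$$\frac\varepsilon{1-\theta}\le\frac{A_\gamma C_k}{(N-k+1)^2}. \tag{15}$$

We also have $k^2/16\le C_k\le k^2/6$. In particular, $\delta<1$ once $N/k$ is large.

Let $t_0=\delta^{1/k}$, and let $v_n=1-n\eta$ for every integer $n$. Use the round-robin schedule with cuts $c_n=\max\{t_0,\phi(v_n)\}$ for $1\le n\le N$. The last $k$ cuts equal $t_0$, so the cost is $\delta$ and $G=\delta$ on $[0,t_0]$. By (1), condition (4) follows once we show that $\Delta(t)\le\varepsilon$ on $[t_0,1)$.

**Bounding $\Delta$.** Write $t=\phi(v)$, and choose $n\ge0$ and $s\in[0,1)$ with $v=v_{n+1}+s\eta$. Since $v>\theta^{1/\nu}=v_{N-k+1}$, we have $n+k\le N$. Cuts up to look $n$ exceed $t$, and later cuts do not. Relabel the drafts so that look $n+j$ examines draft $j$, for $j=1,\dots,k$.

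Suppose that $S\le t<\max_iT_i$. Then none of the first $n$ looks accepted, so for every $j$,

$$T_j\le\phi(v_{n+j-k})\le\phi(v+h). \tag{16}$$

This also holds for a draft not yet examined, because then $\phi(v_{n+j-k})\ge1$.

Some draft $l$ has $T_l>t$ and would be accepted at look $n+l$. Hence some draft $j<l$ was accepted at look $n+j$. For this pair,

$$\phi(v_{n+j})<T_j\le\phi(v)<T_l\le\phi(v_{n+l-k}). \tag{17}$$

*Case $v\ge h/\gamma$.* On $[v-h,v+h]$ we have $\phi'\le(\nu/k)\,\phi(v+h)/(v-h)$. Take a union bound over the pairs in (17), and use (16) for the other $k-2$ scores. This gives

$$\Delta(t)\le\frac{\nu^2}{k^2}\cdot\frac{(v+h)^\nu}{(v-h)^2}\;\eta^2\sum_{j<l}(j-1+s)(k-l+1-s).$$

The sum equals $\binom k4+\binom k3+\binom k2s(1-s)$, which is at most $k^2C_k/4$. Since $h\le\gamma v$ and $v\le1$, the middle fraction is at most $(1+\gamma)^\nu/(1-\gamma)^2$. Thus $\Delta(t)\le\varepsilon$.

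*Case $v<h/\gamma$.* By (16),

$$\Delta(t)\le(v+h)^\nu\le(1+1/\gamma)^\nu h^{2+\gamma}.$$

We have $\varepsilon\ge h^2/16$ and $h\le k/(N-k+1)$. So $\Delta(t)\le\varepsilon$ once $N/k$ exceeds a constant that depends only on $\gamma$.

**Conclusion.** Lemma 1 now gives a valid $N$-look rule of cost $\theta+\varepsilon$. By (15),

$$1-\rho_k(N)\le\frac{A_\gamma C_k}{(N-k+1)^2}$$

for all sufficiently large $N/k$. Since $A_\gamma\to1$ as $\gamma\to0$, this matches the bound of Subsection A.5. □
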